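\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}

\title{How many forecasts can be left unrandomized?\\
A square-root law for Oakes' example}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecaster of binary events who randomizes can pass any given
betting test. V'yugin showed that this becomes impossible when the
values between which he randomizes stay a fixed distance apart. We ask
in how many rounds, chosen by himself, the forecaster can do without
randomization altogether.

We prove that he can make at least $m(n)$ of his first $n$ forecasts
deterministic, for all $n$ and a nondecreasing $m$, if and only if
$\sum_n m(n)^2/n^2<\infty$. The same criterion holds for the
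cumulative level of discreteness.

For concave $m$ beyond this threshold we find the optimal growth rate
of Skeptic's capital, both in the game of Vovk and Shafer and in
V'yugin's game with two accounts. For tests of level $\alpha$ based on
$N$ rounds, the smallest number of deterministic forecasts that allows
certain rejection is $(2+o(1))\sqrt{N\ln(1/\alpha)}$.
\end{abstract}

\section{Introduction}\label{intro}

Oakes~\cite{Oak85} and Dawid~\cite{Daw85} observed that every
deterministic method of probability forecasting fails a simple test on
some sequence of outcomes. Randomization removes this obstacle. This
was proved for calibration by Foster and Vohra~\cite{FoV98}, for all
tests with a finite horizon by Sandroni~\cite{San03}, and for all
betting strategies of Skeptic by Vovk and Shafer~\cite{VoS05}.
V'yugin~\cite{Vyu08} then showed that the obstacle returns if the
level of discreteness $\liminf_n\Delta_n$ is positive, where
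$\Delta_n$ is the smallest gap between the possible forecasts in
round~$n$.

A positive lower limit means that Forecaster is coarse in all late
rounds. We ask how often he can afford to be coarse if he picks the
rounds himself. The extreme case is a round in which he does not
randomize at all. In such a round Reality knows the forecast and can
choose the outcome on which Skeptic has bet. One might therefore expect
that only finitely many such rounds are possible.

We show that almost $\sqrt n$ of the first $n$ rounds can be of this
kind. The exact condition on their number $m(n)$ is
$\sum_n m(n)^2/n^2<\infty$. Thus the order $\sqrt n/\ln n$ is possible
and the order $\sqrt{n/\ln n}$ is not. The reason is that a bet which
can gain a fraction $g$ of the capital against every deterministic
forecast can be made, by randomization, to lose an amount of order
$g^2$ on the logarithmic scale. We find the best form of this
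inequality, and it leads to sharp constants.

Section~\ref{back} contains the definitions and a discussion of earlier
work. In Section~\ref{game} we describe the games, extend V'yugin's
theorem, and construct a strategy for Forecaster that matches the
extension. In Section~\ref{growth} we compute the growth rates and
derive the result on tests of a given level.

\section{Background}\label{back}

In round $n$ a randomizing forecaster names a probability distribution
$P_n$ with a finite support $D_n\subset[0,1]$. The outcome
$\omega_n\in\{0,1\}$ may depend on $P_n$ and on the past. The forecast
$p_n\in D_n$ of the event $\omega_n=1$ is then drawn. We write $E_n$
for the mean with respect to $P_n$.

Call round $n$ {\it deterministic} if $D_n$ has one element. Put
$d_n=1$ for such a round, $d_n=0$ for any other round, and
$M_n=d_1+\dots+d_n$. Following~\cite{Vyu08}, let $\Delta_n$ be the
least distance between two different points of $D_n$. In a
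deterministic round we put $\Delta_n=1$. The {\it average level of
discreteness} is
\[
\bar\Delta_n=\frac{\Delta_1+\dots+\Delta_n}{n}\ge\frac{M_n}{n}.
\]

Several results say that little randomization is needed. Kakade and
Foster~\cite{KaF04} obtained calibration by randomly rounding a
deterministic forecast; limits on the accuracy of such methods are
given in~\cite{Vyu07}. Vovk~\cite{Vov07} proved that a distribution on
at most two arbitrarily close points suffices against any Skeptic. If
the bets depend continuously on the forecast, no randomization is
needed~\cite{VTS05}. For general bets, these results do not guarantee
a single deterministic round.

For asymptotic calibration our question is easy, because changing
$o(n)$ forecasts does not affect the limit of the error divided
by~$n$. Recent work on rates of calibration, such
as~\cite{LSS25,DaF26}, allows randomization in every round. To our
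knowledge the question has not been considered for general tests.

The scale $\sqrt n$ is familiar from other problems. Lichtenstein,
Linial and Saks~\cite{LLS89} showed that it governs the number of
interventions needed to control a sequence of $n$ coin tosses. Their
controller chooses both the times and the values, whereas here these
choices belong to opposing players. The same scale occurs in covert
communication~\cite{BGT13,WWZ15}. Square summability as the boundary of
detectability goes back to Kakutani~\cite{Kak48}. A game-theoretic
version, which also compares two capitals, is due to
Vovk~\cite{Vov07m}.

The new difficulty is that Skeptic's bet is an arbitrary function of
the forecast, and he need not test a fair coin. In one of our two games
the optimal strategy that we construct bets on rare events.

\section{Game-theoretic forecasting with deterministic rounds}\label{game}

The games of~\cite{VoS05} and~\cite{Vyu08} share the following
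{\it protocol}. The account $\Q_n$ records bets against the forecasts.
The account $\F_n$ records bets against Random Number Generator, whom
we call Generator. As in~\cite{Vov07}, supports are finite and
Generator must choose a point of the support.

\medskip\noindent
$\Q_0=\F_0=1$.\\
FOR $n=1,2,\dots$\\
\hspace*{1em}Skeptic chooses $S_n:[0,1]\to\mathbb R$.\\
\hspace*{1em}Forecaster chooses $P_n$, with support $D_n$.\\
\hspace*{1em}Reality chooses $\omega_n\in\{0,1\}$.\\
\hspace*{1em}The owner of $\F$ chooses $f_n:D_n\to\mathbb R$ with
$E_nf_n\le0$.\\
\hspace*{1em}Generator chooses $p_n\in D_n$.\\
\hspace*{1em}$\Q_n=\Q_{n-1}+S_n(p_n)(\omega_n-p_n)$ and
$\F_n=\F_{n-1}+f_n(p_n)$.\\
ENDFOR

\medskip
{\it Restrictions:} $\Q_{n-1}+S_n(p)(\omega-p)\ge0$ for all
$p\in[0,1]$ and $\omega\in\{0,1\}$, and $\F_{n-1}+f_n(p)\ge0$ for all
$p\in D_n$.

In Binary Forecasting Game II of Vovk and Shafer, {\it Game II} for
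short, Forecaster owns $\F$ and plays against all the others. He wins
if $\F_n$ is unbounded or $\Q_n$ is bounded.

In the {\it two-account game} Skeptic owns both accounts. Forecaster
and Generator win if $\K_n=\Q_n+\F_n$ is bounded, and Skeptic and
Reality win otherwise. Each account must stay nonnegative, as it does
for the strategy constructed in~\cite{Vyu08}. The formal restriction
in that paper concerns only their sum. We return to this difference at
the end of the section.

If the $p_n$ are actually drawn from the $P_n$, then $\F_n$ is a
nonnegative supermartingale and is bounded almost surely. Hence a
winning strategy of Forecaster in Game II keeps $\Q_n$ bounded almost
surely.

We begin with the negative result. It replaces the assumption
$\liminf\Delta_n>0$ of~\cite[Theorem~2]{Vyu08} by
$\sum_n\bar\Delta_n^2=\infty$.

\begin{theorem}\label{neg}
In the two-account game Skeptic and Reality have strategies that
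guarantee, for all $n$,
\[
\K_n\ge\exp\Big(\frac1{3328}\sum_{j=1}^n\bar\Delta_j^2\Big).
\]
In Game II the opponents of Forecaster have strategies that win every
play with $\sum_n\bar\Delta_n^2=\infty$.
\end{theorem}
{\it Proof}. Reality uses the rule from~\cite{Vyu08}:
\begin{equation}\label{reality}
\omega_n=1\quad\text{if and only if}\quad P_n([0,1/2])\ge1/2.
\end{equation}
Let $\sigma(p)=1$ for $p\le1/2$ and $\sigma(p)=-1$ for $p>1/2$. Put
$Z_n(p)=2\sigma(p)(\omega_n-p)$. Then $-1\le Z_n\le2$ for either
outcome. Under the rule (\ref{reality}),
\begin{equation}\label{drift}
E_nZ_n\ge\Delta_n.
\end{equation}
Indeed, if $\sigma$ is constant on $D_n$, then $Z_n\ge1$ on $D_n$.
Otherwise let $u\le1/2<v$ be neighbouring points of $D_n$, and let
$w=P_n([0,1/2])$. If $w\ge1/2$, then
$E_nZ_n\ge2w(1-u)-2(1-w)(1-v)\ge v-u$. If $w<1/2$, then
$E_nZ_n\ge2(1-w)v-2wu\ge v-u$.

Let $L_n=\Delta_1+\dots+\Delta_n$, $a_n=(1+L_{n-1})/n\le1$ and
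$\gamma_n=a_n/208$. Skeptic plays
\[
S_n(p)=2\gamma_n\Q_{n-1}\sigma(p),\qquad
f_n(p)=\gamma_n\F_{n-1}\big(E_nZ_n-Z_n(p)\big).
\]
These moves are legal, since $|Z_n|\le2$ and $|E_nZ_n-Z_n|\le3$. By
(\ref{drift}) and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\ln(\Q_n\F_n)\ge\sum_{j=1}^n(\gamma_j\Delta_j-13\gamma_j^2).
\]
Write $\Sigma_n=\sum_{j\le n}\bar\Delta_j^2$. Since $a_j\ge L_j/j$,
summation by parts gives
\[
\sum_{j=1}^na_j\Delta_j\ge\sum_{j=1}^n\frac{L_j^2-L_{j-1}^2}{2j}
\ge\sum_{j=1}^n\frac{L_j^2}{2j(j+1)}\ge\frac{\Sigma_n}4.
\]
Since $a_j\le\bar\Delta_j+1/j$, we also have
$\sum_{j\le n}a_j^2\le2\Sigma_n+4$. Therefore
\begin{equation}\label{product}
\ln(\Q_n\F_n)\ge(\Sigma_n-2)/1664.
\end{equation}
The first claim follows from $\K_n\ge2\sqrt{\Q_n\F_n}$.

In Game II the opponents of Forecaster compute the second account above
for their own use. Denote it by $\F^*_n$ and its moves by $f_n^*$. If
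$f_n$ is Forecaster's move, then $E_n(f_n+f_n^*)\le0$. So Generator can
choose $p_n\in D_n$ with $f_n(p_n)+f^*_n(p_n)\le0$, and this ensures
\begin{equation}\label{both}
\F_n+\F_n^*\le2\quad\text{for all }n.
\end{equation}
Thus $\F_n$ is bounded. By (\ref{product}) for $\Q_n\F_n^*$, we have
$\Q_n\to\infty$ whenever $\Sigma_n\to\infty$. $\triangle$

\medskip
We turn to Forecaster. For $s\in\{-1\}\cup(0,1)$ and $0\le g<1$ define
\[
\ell_s(g)=-\frac1s\ln\frac{(1+g)^s+(1-g)^s}2.
\]
We have $\ell_{-1}(g)=-\ln(1-g^2)$. For $0<s<1$ the binomial
coefficients $\binom{s}{2k}$, $k\ge1$, are negative, so the fraction
under the logarithm is at most $1-s(1-s)g^2/2$. In both cases
\begin{equation}\label{quad}
\ell_s(g)\ge(1-s)g^2/2.
\end{equation}

In the next lemma $y_p(\omega)$ is the factor by which Skeptic's
capital changes after the forecast $p$ and the outcome $\omega$. The
lemma says that a bet which can gain the fraction $g$ against every
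deterministic forecast can be made as risky as staking the fraction $g$
on a fair coin.

\begin{lemma}\label{one}
Let $s\in\{-1\}\cup(0,1)$. Suppose that $y_p(\omega)>0$ and
$py_p(1)+(1-p)y_p(0)=1$ for all $p\in[0,1]$, and let
\[
g=\inf_p\max_\omega y_p(\omega)-1.
\]
Then $0\le g<1$, and for every $\epsilon>0$ there is a distribution $P$
on at most two points such that
\[
\Big(\int y_p(\omega)^sP(dp)\Big)^{1/s}\le e^{-\ell_s(g)+\epsilon}
\quad\text{for }\omega=0\text{ and }\omega=1.
\]
\end{lemma}
{\it Proof}. Clearly $g\ge0$, and the choice $p=1/2$ shows that $g<1$.
If $g=0$, a point mass suffices. Assume that $g>0$. Put $x=1+g$ and
$V(z)=z^s/s$. The function $V$ is increasing and strictly concave on
$(0,\infty)$.

We need the fact that
\[
h(z)=\frac{x-z}{V(x)-V(z)}
\]
is concave on $(0,x)$. This belongs to the theory of monotone matrix
functions~\cite{Don74}, but a direct check is short. For $s=-1$ we have
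$h(z)=xz$. For $0<s<1$ the function $V(z)$ is a positive multiple of
$\int_0^\infty z(z+t)^{-1}t^{s-1}dt$. Hence $h$ is a positive multiple
of $1/G_1$, where
\[
G_k(z)=\int_0^\infty\frac{t^s\,dt}{(x+t)(z+t)^k}.
\]
By the Cauchy--Schwarz inequality,
$(1/G_1)''=2(G_2^2-G_1G_3)/G_1^3\le0$.

For each $p$ exactly one of the inequalities $y_p(1)\ge x$ and
$y_p(0)\ge x$ holds. The first holds at $p=0$ and the second at $p=1$.
By bisection we find $u<v$, with $\delta=v-u$ as small as we wish, such
that $y_u(1)\ge x$ and $y_v(0)\ge x$.

Scale these two bets down so that each pays exactly $x$ when it wins.
That is, for $p\in\{u,v\}$ let $\tilde y_p=1-t_p+t_py_p$, where
$t_p\in(0,1]$ is chosen so that $\tilde y_u(1)=\tilde y_v(0)=x$. The
two other values are positive and equal
\[
z_u=\tilde y_u(0)=x-\frac g{1-u},\qquad
z_v=\tilde y_v(1)=x-\frac gv.
\]
Put $A=V(x)-V(z_u)$ and $B=V(x)-V(z_v)$. Let $\langle\cdot\rangle$
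denote the mean over $\omega$ when $\omega=1$ has probability
$A/(A+B)$. Then $\langle V(\tilde y_u)\rangle$ and
$\langle V(\tilde y_v)\rangle$ both equal
\[
W=V(x)-\frac{AB}{A+B}.
\]
The mean of $z_u$ and $z_v$ with weights proportional to $1-u$ and $v$
is $z=x-2g/(1+\delta)$. By the concavity of $h$,
\[
\frac1A+\frac1B=\frac{(1-u)h(z_u)+vh(z_v)}g
\le\frac{(1+\delta)h(z)}g=\frac2{V(x)-V(z)}.
\]
Therefore
\begin{equation}\label{W}
W\le\frac{V(x)+V(z)}2\ \longrightarrow\ \frac{V(1+g)+V(1-g)}2
=V\big(e^{-\ell_s(g)}\big)\quad\text{as }\delta\to0.
\end{equation}
The limit is less than $V(1)$, so $W<V(1)$ for small $\delta$. For
$p\in\{u,v\}$ the concavity of $V$ gives
$W\ge(1-t_p)V(1)+t_p\langle V(y_p)\rangle$. It follows that
$\langle V(y_p)\rangle\le W$.

Since $y_u(1)>y_u(0)$ and $y_v(1)<y_v(0)$, there is a distribution $P$
on $\{u,v\}$ for which $\int V(y_p(\omega))P(dp)$ does not depend on
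$\omega$. This common value equals its mean over $\omega$, which is at
most $W$. It remains to take $\delta$ small in (\ref{W}) and to apply
$V^{-1}$. $\triangle$

\medskip
Forecaster must now decide in which rounds to randomize. He will use a
potential function, in the manner of the method of pessimistic
estimators~\cite{Rag88}. Fix target frequencies $\pi_n\in[0,1]$ and
parameters
\[
s\in\{-1\}\cup(0,1),\quad\Lambda\ge1,\quad0<\eta\le1,\quad b\ge0,
\quad c>0.
\]
Define $\ell(g)=\min\{\ell_s(g),\Lambda\}$,
$C=(\Lambda+1)/(1-e^{-\eta})$, and
\begin{gather*}
R(\pi)=\sup_{0\le g<1}\big\{\pi\ln(1+g)-(1-\pi)\ell(g)\big\},\qquad
\pi_n'=\frac{1-e^{-\eta\pi_n}}{1-e^{-\eta}},\\
H_n=(C+1)e^{-\eta b}+\sum_{j=1}^nR(\pi_j').
\end{gather*}
We have $0\le R\le\ln2$ on $[0,1]$. The bound (\ref{quad}) holds for
$\ell$ as well, and $1-e^{-\eta}\ge\eta/(1+\eta)$. Hence
\begin{equation}\label{Rbound}
R(\pi)\le\frac{\pi^2}{2(1-s)(1-\pi)}\quad(\pi<1),\qquad
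\pi_n\le\pi_n'\le\min\{1,(1+\eta)\pi_n\}.
\end{equation}

\begin{lemma}\label{sched}
Forecaster has a rule for choosing $P_n$ that guarantees
$M_n\ge\pi_1+\dots+\pi_n-b$ for all $n$ and has the following
properties.

(a) If $0<s<1$ and $c=1$, then in Game II he can choose the $f_n$ so
that $\Q_n\le2e^{H_n}\F_n^{1/s}$ for all $n$.

(b) If $s=-1$ and $c=1$, then in the two-account game Generator can
ensure that $\K_n\le4e^{H_n}$ for all $n$.

(c) If $s=-1$ and each $p_n$ is drawn from $P_n$, then for any
strategies of Skeptic and Reality the expectation of $(1+c)/(\Q_n+c)$
is at least $e^{-H_n}$.
\end{lemma}
{\it Proof}. Put $X_n=(\Q_n+c)/(1+c)$. Then $X_0=1$ and
$X_n=X_{n-1}y_{n,p_n}(\omega_n)$, where
\[
y_{n,p}(\omega)=1+\frac{S_n(p)(\omega-p)}{\Q_{n-1}+c}.
\]
These factors satisfy the assumptions of Lemma~\ref{one}. Let $g_n$ be
the corresponding number $g$, and let $\epsilon_n=2^{-n}e^{-\eta b}$.
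Forecaster has two options.

In option 1 he names a point mass at some $p$ with
$\max_\omega y_{n,p}(\omega)\le(1+g_n)e^{\epsilon_n}$, and we put
$r_n=\ln(1+g_n)+\epsilon_n$. In option 0 he names the distribution
given by Lemma~\ref{one} for $\epsilon=\epsilon_n$, and we put
$r_n=-\ell(g_n)+\epsilon_n$. With either option, for both outcomes,
\begin{equation}\label{step}
\big(E_n\,y_{n,p}(\omega)^s\big)^{1/s}\le e^{r_n}.
\end{equation}

Let $i_n\in\{0,1\}$ be the option used, so that $d_n\ge i_n$. Define
the surplus $z_n=b+\sum_{j\le n}(i_j-\pi_j)$ and the potential
$\Psi(z)=Ce^{-\eta z}$. Forecaster computes
\[
T_1=\ln(1+g_n)+\Psi(z_{n-1}+1-\pi_n),\qquad
T_0=-\ell(g_n)+\Psi(z_{n-1}-\pi_n),
\]
and takes option 1 if and only if $T_1\le T_0$.

If $z_{n-1}<\pi_n$, the two values of $\Psi$ differ by more than
$C(1-e^{-\eta})=\Lambda+1$, and so $i_n=1$. By induction $z_n\ge0$ for
all $n$. This proves the bound on $M_n$.

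By the definition of $\pi_n'$ we have
$\pi_n'e^{-\eta}+1-\pi_n'=e^{-\eta\pi_n}$. Hence
\begin{align*}
r_n-\epsilon_n+\Psi(z_n)=\min\{T_0,T_1\}
&\le\pi_n'T_1+(1-\pi_n')T_0\\
&\le R(\pi_n')+\Psi(z_{n-1}).
\end{align*}
Summing these inequalities, we obtain on every play
\begin{equation}\label{total}
r_1+\dots+r_n\le H_n.
\end{equation}

(a) Forecaster takes
$f_n(p)=\F_{n-1}\big(e^{-sr_n}y_{n,p}(\omega_n)^s-1\big)$, which is
legal by (\ref{step}). Then $X_n=\F_n^{1/s}e^{r_1+\dots+r_n}$. The
claim follows from (\ref{total}) and $\Q_n\le2X_n$.

(b) Let $w_n(p)=1+f_n(p)/(1+\F_{n-1})$. By (\ref{step}),
\[
E_nw_n\le1\le E_n\big(e^{r_n}/y_{n,p}(\omega_n)\big).
\]
So Generator can choose $p_n\in D_n$ with
$w_n(p_n)y_{n,p_n}(\omega_n)\le e^{r_n}$. Multiplying these
inequalities, we get $\K_n\le(1+\Q_n)(1+\F_n)\le4e^{H_n}$.

(c) For fixed strategies only finitely many plays of length $n$ can
occur. By (\ref{step}), the process $e^{r_1+\dots+r_n}/X_n$ is a
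submartingale starting from 1. Now use (\ref{total}). $\triangle$

\medskip
We can now answer the question of the title.

\begin{theorem}\label{main}
Let $m(n)$ be nondecreasing, with $0\le m(n)\le n$. In Game II, and
also in the two-account game, the following are equivalent.

(i) Forecaster's side can win while ensuring that $M_n\ge m(n)$ for
all $n$.

(ii) Forecaster's side can win while ensuring that
$\Delta_1+\dots+\Delta_n\ge m(n)$ for all $n$.

(iii) $\sum_{n=1}^\infty m(n)^2/n^2<\infty$.
\end{theorem}
{\it Proof}. Since $\Delta_n\ge d_n$, (i) implies (ii). By
Theorem~\ref{neg}, (ii) implies (iii). Assume (iii), and put
\[
\pi_n=\min\Big\{1,\ \sum_{k\ge n}\frac{m(k)}{k^2}\Big\}.
\]
This sequence is nonincreasing and $\pi_n\ge m(n)/n$. Hence
$\pi_1+\dots+\pi_n\ge m(n)$. Copson's
inequality~\cite[Theorem~331]{HLP} states that
\[
\sum_{n\ge1}\Big(\sum_{k\ge n}x_k\Big)^2\le4\sum_{n\ge1}(nx_n)^2
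\]
for nonnegative $x_k$. It gives $\sum_n\pi_n^2<\infty$.

Apply Lemma~\ref{sched} with $b=0$ and $\Lambda=\eta=c=1$. Take $s=1/2$
in Game II and $s=-1$ in the two-account game. By (\ref{Rbound}) the
sequence $H_n$ is bounded. Thus $\Q_n=O(\F_n^2)$ in the first game and
$\K_n=O(1)$ in the second. $\triangle$

\medskip
Three features of the setting are essential. Without any one of them,
Skeptic can double his capital in every deterministic round and lose
nothing in the other rounds.

First, Forecaster chooses the deterministic rounds during the play. If
they are known in advance, Skeptic bets $S_n=2\Q_{n-1}\sigma$ in these
rounds only, and Reality follows (\ref{reality}).

Second, the accounts are separate. If only $\K_n\ge0$ is required,
Skeptic may play $S_n=2\K_{n-1}\sigma$ and
$f_n=\K_{n-1}(E_nZ_n-Z_n)$. Then $\K_n=\K_{n-1}(1+E_nZ_n)$, and
$E_nZ_n\ge d_n$ under (\ref{reality}). So pooling the accounts changes
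the winner.

Third, the outcomes are binary. With outcomes $0,1,2$, Skeptic can buy
a bet that pays 1 on the outcome 0, pays 2 on whichever of the outcomes
1 and 2 has the smaller forecast probability, and pays nothing on the
other. Its price is at most 1. Reality picks the outcome that pays 2 in
deterministic rounds and the outcome 0 in all other rounds.

\section{Growth of Skeptic's capital}\label{growth}

When the series in Theorem~\ref{main} diverges, the two games have
different growth rates. For $0\le\pi<1$ define
\begin{align*}
I(\pi)&=\max_{0\le g<1}
\Big\{\pi\ln(1+g)+\frac{1-\pi}2\ln(1-g^2)\Big\}\\
&=\frac{1+\pi}2\ln(1+\pi)+\frac{1-\pi}2\ln(1-\pi),\\
J(\pi)&=\max_{0\le g<1}\big\{\pi\ln(1+g)+(1-\pi)\ln(1-g^2)\big\}\\
&=(1-\pi)\ln(1-\pi)-(2-\pi)\ln(1-\pi/2).
\end{align*}
The maxima are attained at $g=\pi$ and $g=\pi/(2-\pi)$, respectively.
We have $I(\pi)\ge\pi^2/2$ and $J(\pi)\ge\pi^2/4$, with asymptotic
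equality as $\pi\to0$.

\begin{theorem}\label{rate}
Let $1>\pi_1\ge\pi_2\ge\dots>0$ and $\sum_n\pi_n^2=\infty$. Suppose
that Forecaster must ensure $M_n\ge\pi_1+\dots+\pi_n$ for all $n$. Put
$I_n=\sum_{j\le n}I(\pi_j)$ and $J_n=\sum_{j\le n}J(\pi_j)$.

(i) In the two-account game, Skeptic and Reality can guarantee
$\ln\Q_n\ge J_n$ for all $n$ without using the second account. For
every $\epsilon>0$, Forecaster and Generator can guarantee
$\limsup_n(\ln\K_n)/J_n\le1+\epsilon$.

(ii) In Game II, the opponents of Forecaster can keep $\F_n$ bounded
and guarantee $\liminf_n(\ln\Q_n)/I_n\ge1$. For every $\epsilon>0$,
Forecaster can guarantee $\limsup_n(\ln\Q_n)/I_n\le1+\epsilon$ on all
plays where $\F_n$ is bounded.
\end{theorem}

For example, $\pi_n\sim a/(2\sqrt n)$ corresponds to about $a\sqrt n$
deterministic forecasts. The capital then grows as a power of $n$. The
optimal exponent is $a^2/8$ in Game II and $a^2/16$ in the two-account
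game.

\medskip\noindent
{\it Proof}. The partial sums of $d_j-\pi_j$ are nonnegative. By
summation by parts,
\begin{equation}\label{abel}
\sum_{j=1}^n\theta_j(d_j-\pi_j)\ge0\quad\text{whenever }
\theta_1\ge\theta_2\ge\dots\ge0.
\end{equation}

{\it The lower bound in (i)}. We move the threshold in Oakes' example
from $1/2$ to $\pi_n/2$. Let $g_n=\pi_n/(2-\pi_n)$. The inequality
$p\le\pi_n/2$ is equivalent to $p\le g_n(1-p)$. Skeptic plays
\begin{equation}\label{rare}
S_n(p)=
\begin{cases}
g_n\Q_{n-1}/(1-p)&\text{if }p\le\pi_n/2,\\
-g_n\Q_{n-1}/p&\text{if }p>\pi_n/2.
\end{cases}
\end{equation}
In the first case the outcome 1 multiplies his capital by $1+g_n$, and
the outcome 0 multiplies it by at least $1-g_n^2$. In the second case
the outcome 0 multiplies it by $1+g_n$, and the outcome 1 by a positive
number. So the move is legal.

Reality chooses $\omega_n=1$ if $P_n$ is a point mass at some
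$p\le\pi_n/2$, and $\omega_n=0$ in all other cases. Whatever Generator
does,
\begin{equation}\label{sure}
\ln\frac{\Q_n}{\Q_{n-1}}\ge d_n\ln(1+g_n)+(1-d_n)\ln(1-g_n^2)
=J(\pi_n)+\theta_n(d_n-\pi_n),
\end{equation}
where $\theta_n=-\ln(1-g_n)$. By (\ref{abel}), $\ln\Q_n\ge J_n$.

{\it The lower bound in (ii)}. Reality follows (\ref{reality}), and
Skeptic plays $S_n=2\pi_n\Q_{n-1}\sigma$. Let
$\xi_n(p)=\sigma(p)(2\omega_n-1)\in\{-1,1\}$. Then $Z_n\ge\xi_n$ and
$E_n\xi_n\ge d_n$. Now put
$\theta_n=\frac12\ln\frac{1+\pi_n}{1-\pi_n}$. We have
\[
\ln\frac{\Q_n}{\Q_{n-1}}\ge\ln\big(1+\pi_n\xi_n(p_n)\big)
=I(\pi_n)+\theta_n\big(\xi_n(p_n)-\pi_n\big).
\]
By (\ref{abel}), $\ln\Q_n\ge I_n-Y_n$, where
$Y_n=\sum_{j\le n}\theta_j(E_j\xi_j-\xi_j(p_j))$.

Put $\Theta_n=\sum_{j\le n}\theta_j^2$. Hoeffding's lemma gives
$E_n\exp(t(E_n\xi_n-\xi_n))\le e^{t^2/2}$ for all real $t$. Therefore
\[
\F_n^*=\sum_{k=1}^\infty2^{-k}
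\exp\Big(\frac{Y_n}k-\frac{\Theta_n}{2k^2}\Big)
\]
is a legal account of bets against Generator. As before, Generator can
ensure (\ref{both}). Then $Y_n\le k(k+1)\ln2+\Theta_n/(2k)$ for all $k$
and $n$. Since $\theta_j\le\pi_j/(1-\pi_1^2)$, we have
$\Theta_n=O(I_n)$. Also $I_n\to\infty$. Hence
$\limsup_nY_n/I_n\le0$, as required.

{\it The upper bounds}. Let $\rho=\lim_n\pi_n$. Apply
Lemma~\ref{sched} with $b=0$, $c=1$ and $\Lambda=1/(1-\rho)$. In case
(i) take $s=-1$ and write $G=J$. In case (ii) take a small $s>0$ and
write $G=I$. Since $\sum_nG(\pi_n)=\infty$, it is enough to choose the
parameters so that
\begin{equation}\label{ratio}
\limsup_{n\to\infty}R(\pi_n')/G(\pi_n)\le1+\epsilon.
\end{equation}

If $\rho=0$, then by (\ref{Rbound}) this upper limit is at most
$(1+\eta)^2$ in case (i) and at most $(1+\eta)^2/(1-s)$ in case (ii).
Both bounds can be made less than $1+\epsilon$.

Let $\rho>0$. Any $g$ with $\ell(g)=\Lambda$ contributes at most
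$\ln2-1<0$ to the supremum $R(\rho)$. So truncation at $\Lambda$ does
not affect this supremum, and $R(\rho)=J(\rho)$ in case (i). In case
(ii), the increasing functions $\ell_s$ tend to
$\ell_0(g)=-\frac12\ln(1-g^2)$ as $s\to0$, uniformly on compact subsets
of $[0,1)$. Since $\ell_0(g)\to\infty$ as $g\to1$, their truncations
converge uniformly on $[0,1)$. Hence $R(\rho)\to I(\rho)$.

In both cases we can thus arrange that
$R(\rho)\le(1+\epsilon/2)G(\rho)$. The function $R$ is Lipschitz with
constant $\Lambda+1$, so
$\limsup_nR(\pi_n')\le R(\rho)+(\Lambda+1)\eta$. A small $\eta$ gives
(\ref{ratio}). $\triangle$

\medskip
We conclude with an application to ordinary statistical tests. A
{\it forecasting system} assigns a forecast to every finite sequence of
outcomes, and so defines a distribution of the outcomes. A
{\it test of level $\alpha$} is a rejection set $\mathcal T$ of
sequences $(p_1,\omega_1,\dots,p_N,\omega_N)$ that has probability at
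most $\alpha$ whenever one forecasting system produces both the
forecasts and the outcomes.

Suppose that Forecaster knows the test and must ensure $M_N\ge m$. Each
$p_n$ is drawn from $P_n$, and Reality sees $P_n$ and the past. Let
$\beta_N(m,\alpha)$ be the supremum of the probabilities of passing
that Forecaster can guarantee for every test of level $\alpha$.
Sandroni's theorem~\cite{San03} corresponds to $m=0$, and Oakes'
example to $m=N$. Denote the standard normal distribution function
by~$\Phi$.

\begin{corollary}
Let $0<\alpha<1$, and let $m=m_N$ be integers with
$m/\sqrt N\to\mu\in[0,\infty)$. Put $\kappa=e^{-\mu^2/4}$.

(i) If $\mu>2\sqrt{\ln(1/\alpha)}$, then $\beta_N(m,\alpha)=0$ for all
large $N$.

(ii) If $\mu<2\sqrt{\ln(1/\alpha)}$, then
\[
\liminf_{N\to\infty}\beta_N(m,\alpha)\ge
\Big(\sqrt{\kappa(1-\alpha)}-\sqrt{\alpha(1-\kappa)}\Big)^2>0.
\]

(iii) $\limsup_N\beta_N(m,\alpha)\le\Phi(\Phi^{-1}(1-\alpha)-\mu)$.

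In particular, $\beta_N(m,\alpha)\to1-\alpha$ if and only if $\mu=0$.
\end{corollary}
{\it Proof}. (i) Use the strategy (\ref{rare}) with $\pi_n=m/N$. The
capital $\Q_N$ depends only on the forecasts and outcomes, and it has
mean 1 under every forecasting system. So $\{\Q_N\ge1/\alpha\}$ is a
test of level $\alpha$. In (\ref{sure}) the coefficient $\theta_n$ is
now constant. Hence $M_N\ge m$ allows Reality to guarantee
$\ln\Q_N\ge NJ(m/N)$. This bound tends to $\mu^2/4>\ln(1/\alpha)$.

(ii) We turn a test $\mathcal T$ into a betting strategy by the usual
backward induction; see~\cite{Vov09}. Let $U_N$ be the indicator of
$\mathcal T$. For a history $x$ of $n-1$ rounds put
\[
U_{n-1}(x)=\sup_p\big\{pU_n(x,p,1)+(1-p)U_n(x,p,0)\big\}.
\]
Choosing a nearly optimal $p$ at every step defines a forecasting
system, so $U_0\le\alpha$. Let
$S_n(p)=(U_n(x,p,1)-U_n(x,p,0))/\alpha$. By induction
$\Q_n\ge U_n/\alpha$ on all histories. Thus the strategy is legal, and
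$\Q_N\ge1/\alpha$ on $\mathcal T$.

Forecaster plays against this strategy by Lemma~\ref{sched}, with a
fixed $c>0$ and
\[
s=-1,\quad\Lambda=1,\quad\eta=N^{-1/8},\quad b=N^{1/4},\quad
\pi_n=(m+b)/N.
\]
Then $M_N\ge m$, and $H_N\le\mu^2/4+o(1)$ by (\ref{Rbound}). If $w$ is
the probability of passing, part (c) of the lemma gives
\[
\frac wc+\frac{1-w}{c+1/\alpha}\ge\frac{\kappa-o(1)}{1+c},
\]
where the error term does not depend on the test or on Reality. This
is equivalent to
\[
w\ge\kappa(1-\alpha)\frac c{1+c}-\alpha(1-\kappa)c-o(1).
\]
Since $\kappa>\alpha$, the supremum of the main term over $c>0$ is the
stated bound. It is attained at
$(1+c)^2=\kappa(1-\alpha)/(\alpha(1-\kappa))$ if $\kappa<1$, and is
approached as $c\to\infty$ if $\kappa=1$.

(iii) Call round $n$ a hit if $\xi_n(p_n)=1$. Let $B_N$ denote the
number of heads in $N$ fair coin tosses, and let $k$ be the least
integer with $\Pr\{B_N\ge k\}\le\alpha$. Under any forecasting system,
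a hit has conditional probability at most $1/2$. So rejection after $k$
or more hits is a test of level $\alpha$.

Under the rule (\ref{reality}), the first $m$ deterministic rounds are
hits. Each of the other $N-m$ rounds is a hit with probability at least
$1/2$, given $P_n$ and the past. The probability of passing is
therefore at most $\Pr\{m+B_{N-m}<k\}$. By the central limit theorem
this tends to $\Phi(\Phi^{-1}(1-\alpha)-\mu)$. $\triangle$

\medskip
The corollary locates exactly the point where deterministic forecasts
begin to harm Forecaster and the point where they make rejection
certain. Between these two points we have only the stated bounds on
$\beta_N$.

\end{document}
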